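# DepthCert: A Tight Trade-off between Depth and Certified Robustness of Graph Neural Networks against Arbitrary Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) can be certified deterministically against arbitrary perturbations, including injected nodes of unbounded degree, by hashing the graph into subgraphs and voting. The goal of this line of work is the largest possible certified perturbation size. We determine that size, up to a constant factor, as a function of the number of layers.

Take two bounded-degree graphs on $n$ nodes, with features from a fixed finite set, that $L$ layers separate with a constant margin and $L-1$ layers do not separate. For every $j\ge1$, the best GNN with $L+j$ layers tolerates $\Theta(\min\{n,\ j\,n^{j/(j+1)}\})$ perturbations. This size is attained by DepthCert, a deterministic defense that ignores node indices and preserves all clean predictions. A node injection attack shows that it cannot be exceeded, whatever the width, weights, aggregation and readout. Thus $(1+o(1))\ln n/\ln\ln n$ extra layers are necessary and sufficient to tolerate a constant fraction of malicious nodes. Hash-based voting certifies only $O(\sqrt n)$ perturbations at any depth when the label depends on the edges alone.

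## 1 Introduction

GNNs classify nodes and graphs by passing messages along edges. An attacker can mislead them by editing edges and features [1] or by injecting nodes [2]. Injection is especially hard to contain, since one new node may send a message to every other node.

Empirical defenses often change the aggregation rule [3, 4], and many fail under adaptive attacks [5]. Certified defenses prove that no attack of a given size changes the prediction. AGNNCert, due to Li and Wang [6], gives a deterministic certificate against arbitrary combinations of edge, node and feature manipulation. It divides the graph by hashing node indices and lets the subgraphs vote. Li and Wang name the largest possible certified perturbation size as their ultimate goal. This leaves three questions.

1. How many arbitrary perturbations can any GNN tolerate while still using the edges?
2. Is hash-based voting close to this limit?
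3. Can the limit be reached deterministically, without losing clean accuracy and without trusting node indices?

**Our work:** We answer all three questions. The resource that governs robustness is depth. For clean graphs of maximum degree at most $\Delta$, define

$$\Psi_k(x)=x\cdot\min\{1,\ k\,(\Delta/x)^{1/k}\},\qquad \Psi_k(0)=0 .$$

For a task that needs $L$ layers on clean graphs, the optimal certified size with $L+j$ layers is $\Theta(\Psi_{j+1}(n))$ (Theorem 7). The constants depend on neither $n$ nor $j$. Table 1 lists some cases.

**A defense by filtering:** DepthCert places $j$ layers in front of a base GNN. They raise weights on the edges and discard nodes that collect too much weight. The weights of a surviving node sum to less than one over all rounds. The AM–GM inequality turns this into a gain of a factor of order $j$ in every round, which makes the bound tight at all depths.

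**A matching attack:** The attacker injects a small set of nodes that pads all existing nodes to equal degree, and does this $k$ times. Each layer of a GNN exposes only one injected set. So the first $k$ layers learn nothing about the original edges.

**Contributions:**

- We prove a tight trade-off between depth and robustness to arbitrary perturbations (Theorem 7). For tasks decided by edge density, it holds at all degrees (Theorem 8).
- We give an explicit defense attaining it for graph classification and, collectively, for node classification (Theorem 4).
- We show that two filtering layers already beat hash-based voting by a polynomial factor (Theorems 1 and 4).
- When the attacker's degree is limited, we show that the defense is optimal even among local classifiers that use indices and randomness (Theorem 9).

| Classifier | Largest certified size |
|---|---|
| Node-centric hash voting [6], any depth | $O(n^{1/2})$ |
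| Best GNN with $L+1$ layers | $\Theta(n^{1/2})$ |
| Best GNN with $L+2$ layers | $\Theta(n^{2/3})$ |
| Best GNN with $L+j$ layers | $\Theta(\min\{n,\ j\,n^{j/(j+1)}\})$ |
| Best GNN with $L+j$ layers, $j^j\ge n$ | $\Theta(n)$ |

*Table 1: Two bounded-degree graphs that $L$ layers separate with a constant margin and $L-1$ layers do not separate.*

## 2 Background and Problem Definition

### 2.1 Graph Neural Network (GNN)

Graphs are finite, simple and undirected. Node $v$ has feature $X_v$ and neighbors $\mathcal N(v)$. A *$K$-layer GNN* sets $h_v^{(0)}=X_v$ and computes

$$h_v^{(t+1)}=\mathrm{Upd}_t\Big(h_v^{(t)},\ \{\!\{h_u^{(t)}:u\in\mathcal N(v)\}\!\},\ \{\!\{h_u^{(t)}:u\in V\}\!\}\Big),\qquad 0\le t<K. \tag{1}$$

Double braces denote multisets, and the functions $\mathrm{Upd}_t$ are arbitrary. A node classifier outputs a function of $h_v^{(K)}$. A graph classifier outputs a function of $\{\!\{h_v^{(K)}:v\in V\}\!\}$.

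This model includes sum, mean, median and attention aggregation. Its third argument covers virtual nodes and global attention. We call the GNN *local* if it ignores that argument. Normalizing by the degrees of neighbors counts as one extra layer.

The *$t$-color* of a node is defined by

$$\chi_0(v)=X_v,\qquad \chi_{t+1}(v)=\big(\chi_t(v),\{\!\{\chi_t(u):u\in\mathcal N(v)\}\!\}\big).$$

A local $t$-layer GNN can compute $\chi_t(v)$, and everything it computes at $v$ is a function of $\chi_t(v)$ [7, 8]. The *$t$-histogram* of a graph counts its nodes of each $t$-color. We write $\delta_t(G,H)$ for the $\ell_1$ distance between the $t$-histograms of $G$ and $H$.

### 2.2 Adversarial Attacks on GNNs

A graph $G'$ is a *perturbation of $G$ of size $m$* if, after re-indexing, $G-S=G'-S$ for some set $S$ of at most $m$ nodes. Nodes in $S$ are *compromised*, and the others are *honest*. A compromised node may be injected, deleted, given any feature, or joined to any nodes.

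This includes every arbitrary perturbation of size $m$ in the node-centric count of [6], since each edited edge can be charged to one endpoint. Our attacks on graph classifiers only inject nodes. So our bounds for graph classification hold under both ways of counting.

### 2.3 Voting based Certified Defense

For graph classification, node-centric AGNNCert hashes the nodes into $T$ buckets. Vote $i$ is a function of the subgraph induced by bucket $i$. The certified size $M(G)$ is at most half the gap between the two largest vote counts. The edge-centric variant instead charges for every edge of an injected node.

**Theorem 1 (Ceiling of Hash-Based Voting).** *Let $G,H$ have the same $n$ nodes and features, and maximum degree at most $\Delta$. Fix $T$ and hash the nodes independently and uniformly. The base classifier is arbitrary and may depend on the hash. Let $M^*=M(G)+M(H)$ if the vote labels $G$ and $H$ differently, and $M^*=0$ otherwise. Then $\mathbb E M^*\le\sqrt{\Delta n}$.*

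*Proof.* Let $Y\le T$ count the buckets that induce different subgraphs in $G$ and $H$. The graphs differ in at most $\Delta n$ edges, so $\mathbb EY\le\Delta n/T$.

Suppose $G$ gets label $y$ and $H$ gets $y'\ne y$. The votes for $y$ minus the votes for $y'$ number at least $2M(G)$ on $G$ and at most $-2M(H)$ on $H$. Each of the $Y$ buckets changes this difference by at most two. Hence $M^*\le Y$, and $\mathbb EM^*\le\min\{T,\Delta n/T\}\le\sqrt{\Delta n}$. ∎

### 2.4 Problem Statement

**Threat model:** Clean graphs have maximum degree at most an integer $\Delta\ge1$. The attacker knows the graph and the classifier. Perturbed graphs have no degree bound unless we state one.

**Defense goal:** Let $B_K(G,H)$ be the least $m$ for which no $K$-layer GNN gives one label to all size-$m$ perturbations of $G$ and another label to all size-$m$ perturbations of $H$. Then $B_K-1$ is the largest size that can be certified at both graphs, by any method, for a $K$-layer GNN that separates them. We aim to determine $B_K$ and to attain it with an explicit defense.

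## 3 Our Filtering-based Defense: DepthCert

### 3.1 Overview

Let $f$ be a local $L$-layer GNN that gives each node $v$ a score $z_v(y)\in[0,1]$ for each label $y$. A node receives its highest-scoring label. A graph receives the label maximizing $c_y=\sum_v z_v(y)$. This covers voting by nodes and mean pooling of bounded logits.

Fix $j\ge1$ and put $k=j+1$ and $N_L=1+\Delta+\dots+\Delta^L$. The defense has three steps.

- **Step I: filter the graph.** Use $j$ layers to flag some nodes. Let $\Phi(G)$ be the subgraph induced by the unflagged nodes.
- **Step II: classify.** The defended classifier $\bar f$ applies $f$ to $\Phi(G)$. Flagged nodes get score zero.
- **Step III: derive the guarantee.** Bound the number of node representations that a perturbation can alter.

### 3.2 Graph Filtering

**Setting the parameters:** The filter has a growth rate $\rho\ge2$ and an initial weight $\varepsilon\le1/(4\Delta)$. We use two settings, each with its own *admissible* perturbations.

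(a) For perturbations of size $m\le r$ with unrestricted degrees, take
$$\rho=2\max\{1,\ (r/\Delta)^{1/j}/j\},\qquad \varepsilon=\frac1{4\max\{r,\Delta\}}.$$

(b) For perturbations of any size whose compromised nodes have degree at most $\tau$, take
$$\rho=\max\{2,\ 4(\tau/\Delta)^{1/k}/k\},\qquad \varepsilon=\min\Big\{\frac\rho\tau,\frac1{4\Delta}\Big\}.$$

Both settings satisfy

$$\varepsilon\,(\rho j/2)^j\ge\frac1{4\Delta}. \tag{2}$$

This is immediate in (a), and in (b) when $\varepsilon=1/(4\Delta)$. Otherwise the left side equals $\rho^k(j/2)^j/\tau$. Since $(j/k)^j\ge1/e$, this is at least $2^{k+1}/(ek\Delta)\ge1/\Delta$.

**Flagging nodes:** Every edge starts with weight $w_1(e)=\varepsilon$. Define caps $\kappa_t=2^{t-j-1}/(4\Delta)$. In round $t=1,\dots,j$, each node computes its load

$$\ell_t(v)=\sum_{e\ni v}w_t(e).$$

A node is *flagged* once $\ell_1(v)+\dots+\ell_t(v)\ge1$. An edge with a flagged endpoint gets $w_{t+1}=0$. Every other edge gets

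$$w_{t+1}(uv)=\min\Big\{\kappa_{t+1},\ \frac{\rho\,w_t(uv)}{\max\{\ell_t(u),\ell_t(v)\}}\Big\}. \tag{3}$$

Such edges keep positive weight, so the denominator is positive.

The weight $w_t(uv)$ is a function of the loads of $u$ and $v$ before round $t$. Hence each round is one local layer, in which a node stores its feature and its loads. The layers of $f$ then ignore flagged neighbors. So $\bar f$ is a local GNN with $L+j$ layers.

**Theorem 2 (Bounded Degree and Few Flagged Honest Nodes).** *Let $G'$ be an admissible perturbation of size $m$ of a clean graph. Then $\Phi(G')$ has maximum degree at most $4\rho\Delta$, and at most $6\rho m$ honest nodes are flagged.*

*Proof.* Summing (3) over the edges at a node gives

$$\sum_{e\ni v}w_{t+1}(e)\le\rho\qquad(1\le t\le j). \tag{4}$$

Let $uv$ be an edge of $\Phi(G')$ and put $\mu_t=\max\{\ell_t(u),\ell_t(v)\}$. Neither endpoint is flagged, so $\mu_t<1$ and $\sum_{t\le j}\mu_t<2$. By AM–GM, $\prod_t\mu_t<(2/j)^j$. If the cap in (3) were never attained on $uv$, then (2) would give

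$$w_{j+1}(uv)=\frac{\varepsilon\rho^j}{\prod_t\mu_t}>\varepsilon(\rho j/2)^j\ge\kappa_{j+1},$$

which is impossible. Once attained, the cap is attained in every later round, because $\rho/\mu_t>2$ and the caps double. Thus $w_{j+1}(uv)=1/(4\Delta)$, and (4) gives the degree bound.

An honest node has at most $\Delta$ honest neighbors. Over all rounds, its edges to them contribute at most $\Delta(\varepsilon+\kappa_2+\dots+\kappa_j)\le1/2$ to its load. A flagged honest node therefore receives at least $1/2$ from edges to $S$.

In setting (a), at most $\varepsilon m\le1/4$ of this arrives in round 1, so at least $1/4$ arrives in rounds $2,\dots,j$. In those rounds a node of $S$ has total load at most $1+\rho$. Indeed, it collects less than $1$ before the round in which it is flagged, at most $\rho$ in that round by (4), and nothing afterwards. So at most $4(1+\rho)m\le6\rho m$ honest nodes are flagged.

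In setting (b), a node of $S$ also has $\ell_1\le\varepsilon\tau\le\rho$. Its load over all rounds is then at most $1+\rho$, so at most $2(1+\rho)m$ honest nodes are flagged. ∎

### 3.3 Deriving the Robustness Guarantee

**Theorem 3 (Bounded Number of Altered Edges and Representations).** *Let $G'$ be an admissible perturbation of size $m$ of a clean graph $G$. Then $G$ and $\Phi(G')$ differ in at most $11\rho\Delta m$ edges. Outside a set of at most $11\rho N_Lm$ nodes, they have the same nodes with the same $L$-colors.*

*Proof.* Let $A$ be the set of unflagged honest nodes. Both graphs induce the same subgraph on $A$. By Theorem 2, they have at most $m+6\rho m\le7\rho m$ nodes outside $A$ in total. These nodes meet at most $7\rho\Delta m$ edges of $G$. In $\Phi(G')$ the nodes outside $A$ lie in $S$, so they meet at most $4\rho\Delta m$ edges. This proves the first claim.

Let $W\subseteq A$ consist of the nodes with a neighbor outside $A$ in either graph. Then $|W|\le11\rho\Delta m$. By induction on $t$, a node at distance at least $t$ from $W$ in $G[A]$ has the same $t$-color in both graphs. The number of exceptional nodes is therefore at most

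$$7\rho m+|W|(1+\Delta+\dots+\Delta^{L-1})\le11\rho N_Lm.\qquad∎$$

To solve for the perturbation size, we use the following fact about setting (a):

$$r<\tfrac12\Psi_k(x)\quad\Longrightarrow\quad\rho r<2x. \tag{5}$$

The geometric mean of $j$ copies of $j$ and one copy of $1$ is at least their harmonic mean, so $j^{j/k}\ge k/2$. The hypothesis thus gives $r<x$ and $r<(jx)^{j/k}\Delta^{1/k}$. The latter says that $r(r/\Delta)^{1/j}/j<x$, which proves (5). We also use that $\Psi_k(cx)\ge c\,\Psi_k(x)$ for $0<c\le1$.

**Theorem 4 (Certified Robustness Guarantee against Arbitrary Perturbation).** *On every clean graph $G$, the classifier $\bar f$ agrees with $f$. Under any admissible perturbation of size $m$:*

1. *At most $11\rho N_Lm$ nodes of $G$ are deleted or change their label.*
2. *If the two largest scores $c_y$ on $G$ differ by at least $g>22\rho N_Lm$, the graph label is unchanged.*

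*In particular, setting (a) with any integer $0\le r<\Psi_{j+1}(g)/(88N_L)$ certifies size $r$ at every clean graph with margin at least $g$.*

*Proof.* Theorem 2 with $m=0$ gives $\Phi(G)=G$. Scores are functions of $L$-colors, so Theorem 3 gives the first item. Each exceptional node changes $c_y-c_{y'}$ by at most two, which gives the second. The last claim is (5) with $x=g/(44N_L)$. ∎

*Remark:* The guarantee is deterministic and survives any re-indexing of the nodes. The defense costs $O(j(|V|+|E|))$ arithmetic operations and one evaluation of $f$. It needs no retraining.

## 4 A Matching Attack on All GNNs

### 4.1 Repeated Degree Padding

The next theorem turns agreement for $p$ layers into agreement for $p+k$ layers.

**Theorem 5 (Hiding the Edges for $k$ More Layers).** *Let $k\ge2$, $p\ge0$ and $b,s\ge1$ be integers with $s\ge\Delta(b+k)^{k-1}$. Let $G,H$ be clean graphs on the same node set $V$, with features from a set of size $q$. Suppose every node has the same $p$-color in both graphs. Suppose $V$ is partitioned into blocks of $s$ nodes, each of a single $p$-color, with at most $b$ blocks per feature.*

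*Then $qks$ nodes can be injected into each graph, giving $G'$ and $H'$ on a common node set, so that every $(p+k)$-layer GNN gives each node the same representation in $G'$ and $H'$. The representation of a node of $V$ depends only on its original $p$-color. All degrees are at most $q\Delta(b+k)^k$.*

*Proof.* The *$\beta$-degree* of a node is its number of neighbors with feature $\beta$. The blocks of $V$ have *level* 0, and $b_\beta\le b$ of them have feature $\beta$. For each level $i=1,\dots,k$ and each feature $\alpha$, inject a block $U_{i,\alpha}$ of $s$ nodes with feature $\alpha$. Put $D_i=\Delta(b+k)^{i-1}$, so that $D_k\le s$. We describe $G'$, and build $H'$ by the same procedure.

**Level 1.** Let $e_{\alpha\beta}$ count the edges of $G$ between features $\alpha$ and $\beta$, each counted twice if $\alpha=\beta$. For each ordered pair $(\alpha,\beta)$, go through the nodes of $V$ with feature $\beta$, block by block. Join each to the next nodes of $U_{1,\alpha}$ in cyclic order until its $\alpha$-degree is $\Delta$.

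This spreads $b_\beta s\Delta-e_{\alpha\beta}$ edges over $U_{1,\alpha}$ as evenly as possible. So the nodes of $U_{1,\alpha}$ fall short of $\beta$-degree $b_\beta\Delta$ by nonnegative amounts that sum to $e_{\alpha\beta}$ and differ by at most one. Fill these shortfalls with a simple graph between $U_{1,\alpha}$ and $U_{1,\beta}$, or inside $U_{1,\alpha}$ if $\alpha=\beta$.

Such a graph exists. Since $e_{\alpha\beta}=e_{\beta\alpha}\le bs\Delta\le s(s-1)$, some simple graph has the required number of edges. Choose one minimizing the sum of squared degrees. Its degrees differ by at most one within each block, as otherwise an edge could be moved from a node of higher degree to one of lower degree. Permuting each block then matches the degrees to the shortfalls.

**Higher levels.** We maintain the following property for $i=1,\dots,k$.

(A) In the subgraph on levels at most $i$, every node of level below $i$ has $\beta$-degree $D_i$ for every $\beta$. The nodes of $U_{i,\alpha}$ have a common $\beta$-degree, which is at most $D_{i+1}$ and is the same for $G$ and $H$.

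This holds for $i=1$. Given (A) for some $i<k$, join each block of level at most $i$ to $U_{i+1,\beta}$ by a regular bipartite graph that raises the block's $\beta$-degree to $D_{i+1}$. The required degree lies between $0$ and $D_{i+1}\le s$. There are at most $b+i$ such blocks per feature, so a new node has at most $(b+i)D_{i+1}\le D_{i+2}$ neighbors of each feature. This proves (A) for $i+1$.

Call two blocks, possibly equal, a *uniform pair* if the number of neighbors that a node of one has in the other is independent of the node and is the same in $G'$ and $H'$. We have two further properties.

(B) Every pair containing a block of level at least 2 is uniform.

(C) If $p\ge1$, every pair containing a block of level 1 is uniform.

Property (B) holds by construction. For (C), the original $\alpha$-degree is now constant on each block of $V$ and equal in $G$ and $H$. Each such block therefore makes a whole number of passes through $U_{1,\alpha}$. The shortfalls are then constant on $U_{1,\alpha}$ and equal for the two graphs.

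**Bounding what each layer learns.** We define labelings of the common node set. For $0\le t\le k$, let

$$\varphi_t(v)=\big(X_v,\ \max\{\mathrm{level}(v),\,k-t\}\big).$$

For $1\le t\le p$, let $\varphi_{k+t}(v)$ consist of the feature and level of $v$ and, if $v\in V$, its original $t$-color. We claim that each label of $v$ determines its previous label and the multiset of previous labels of its neighbors, by the same rule in $G'$ and $H'$. The first part is clear.

Consider the step from $\varphi_t$ to $\varphi_{t+1}$ with $t<k$, and put $i=k-t\ge1$. The classes of $\varphi_t$ are the blocks $U_{l,\beta}$ with $l>i$ and, for each $\beta$, the set $C_\beta$ of nodes with feature $\beta$ and level at most $i$.

- If $v$ has level below $i$, then by (A) it has $D_i$ neighbors in $C_\beta$ and $D_l-D_{l-1}$ neighbors in $U_{l,\beta}$.
- Otherwise $\varphi_{t+1}(v)$ names the block of $v$, and (A) and (B) determine these counts.

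Now consider the step from $\varphi_{k+t}$ to $\varphi_{k+t+1}$ with $0\le t<p$. The labels are constant on blocks, so (B) and (C) settle the claim for injected nodes. For $v\in V$, the original $(t+1)$-color gives the original $t$-colors of its neighbors in $V$. It also gives the number of neighbors in $U_{1,\beta}$, which is $\Delta$ minus the original $\beta$-degree. The number in $U_{l,\beta}$ is $D_l-D_{l-1}$ for $l\ge2$. This proves the claim.

The multiset of all values of $\varphi_t$ is the same in both graphs. Induction in (1) now shows that $h_v^{(t)}$ is a function of $\varphi_t(v)$, and the same function in $G'$ and $H'$, for all $t\le p+k$. ∎

*Remark:* The attack uses no knowledge of the classifier. With $p=0$, it makes every $k$-layer GNN give identical representations to all original nodes that share a feature, whatever their edges were.

### 4.2 Removing the Block Assumption

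Injecting a few separate components makes any pair of graphs fit Theorem 5.

**Theorem 6 (Equalizing Histograms).** *Fix $\Delta$, $p$ and a finite feature set. There is a constant $C$ with the following property. For all clean graphs $G,H$ and every integer $s\ge1$, there are clean graphs $Z,Z'$, each with at most $C(\delta_p(G,H)+s)$ nodes, such that $G\sqcup Z$ and $H\sqcup Z'$ have the same $p$-histogram and all its entries are divisible by $s$. If $\delta_p(G,H)=0$, we may take $Z=Z'$.*

*Proof.* See Appendix A.

## 5 The Optimal Certified Perturbation Size

### 5.1 Bounded-Degree Graphs

**Theorem 7 (Depth–Robustness Trade-off).** *Fix $\Delta$, $L\ge1$ and a finite feature set. There is a constant $C'$ such that, for all clean graphs $G,H$ with at most $n$ nodes and all $j\ge1$,*

$$\frac{\Psi_{j+1}(\delta_L(G,H))}{176\,N_L}\ \le\ B_{L+j}(G,H)\ \le\ C'\big(\delta_{L-1}(G,H)+\Psi_{j+1}(n)\big).$$

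*In particular, if $\delta_L=\Omega(n)$ and $\delta_{L-1}=O(\sqrt n)$, then uniformly in $j$,*

$$B_{L+j}(G,H)=\Theta\big(\min\{n,\ j\,n^{j/(j+1)}\}\big).$$

*Proof.* Put $k=j+1$.

**Lower bound.** Give an $L$-color the value $+1$ if it is more frequent in $G$ than in $H$, and $-1$ otherwise. Sum these values over the nodes of the filtered input. The sums for $G$ and $H$ differ by $\delta_L$.

Let $m<\Psi_k(\delta_L)/(176N_L)$ and use setting (a) with $r=m$. By Theorem 3 and (5) with $x=\delta_L/(88N_L)$, a perturbation of size $m$ changes the sum by at most $22\rho N_Lm<\delta_L/2$. A threshold at the midpoint separates the two sets of perturbed graphs.

**Upper bound.** Put $p=L-1$ and $\lambda=(n/\Delta)^{1/k}$, so that $\Psi_k(n)=n\min\{1,k/\lambda\}$. Take $C$ from Theorem 6.

If $\lambda<2(k+C)$, then $\Psi_k(n)=\Omega(n)$. The graph $G\sqcup H$ is a perturbation of size $n$ of both graphs, which suffices.

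Otherwise apply Theorem 6 with $s=\lceil(2+4C)n/\lambda\rceil$. Identify the nodes of the two enlarged graphs by a bijection preserving $p$-colors, and cut each color class into blocks of size $s$. Since $\delta_p\le2n$, the number of blocks is

$$b\le(1+2C)n/s+C\le\lambda/2+C.$$

Hence $b+k\le\lambda$, and $\Delta(b+k)^{k-1}\le\Delta\lambda^{k-1}=n/\lambda\le s$. Theorem 5 gives two graphs on which all GNNs with $p+k=L+j$ layers agree. With $q$ the number of features, each is obtained by injecting at most

$$C(\delta_p+s)+qks=O(\delta_p+kn/\lambda)=O(\delta_{L-1}+\Psi_k(n))$$

nodes. The final claim follows because $\Psi_k(n)\ge\sqrt n$. ∎

*Remark:*

- **Every $L$ occurs.** Let $G$ consist of $2a$ paths on $2L$ nodes. Let $H$ consist of $a$ paths on $2L-1$ nodes and $a$ paths on $2L+1$ nodes, with all features equal. A $t$-color records the distances to the two ends, capped at $t$. So $\delta_{L-1}=0$ and $\delta_L\ge a=n/(4L)$.
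- **The depth for linear robustness is sharp.** If $k^k\ge n$, then $\Psi_k(n)=n$. If $k\le(1-\eta)\ln n/\ln\ln n$ for a fixed $\eta>0$, then $\Psi_k(n)=o(n)$.
- **Node classification obeys the same trade-off.** By Theorem 4 and (5), changing a constant fraction of DepthCert's labels requires size $\Omega(\Psi_k(n))$, for suitable $r$. Conversely, suppose $G,H$ have the same $n$ nodes with the same $(L-1)$-colors, and an $(L+j)$-layer GNN labels $\gamma n$ nodes differently in them. The attack above, with $Z=Z'$, makes all labels agree. It therefore changes at least $\gamma n/2$ labels in one graph, at cost $O(\Psi_k(n))$. When $\lambda<2(k+C)$, simply perturb $G$ into $H$.

### 5.2 Graphs of Any Density

When the graphs differ in density, the constants are also independent of $\Delta$.

**Theorem 8 (Trade-off at All Degrees).** *Let $K\ge2$ and $1\le\Delta\le n$. Let $G,H$ be clean $n$-node graphs with the same multiset of features, taking $q$ distinct values. Then $B_K(G,H)\le5q\,\Psi_K(n)$. If their edge counts differ by at least $\gamma\Delta n$, then $B_K(G,H)\ge\gamma\,\Psi_K(n)/88$.*

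*Proof.* Put $\lambda=(n/\Delta)^{1/K}$. If $\lambda<2K+2$, use $G\sqcup H$ and $n\le3\Psi_K(n)$.

Otherwise let $s=\lceil2n/\lambda\rceil\le3n/\lambda$. Add isolated nodes until every feature count is divisible by $s$. There are at most $b=\lceil n/s\rceil\le\lambda/2+1$ blocks per feature, so $b+K\le\lambda$. Theorem 5 applies with $p=0$ and $k=K$. The total cost is at most $q(K+1)s\le5qKn/\lambda$.

For the lower bound, filter with $j=K-1$ and $r=m$, and use the last layer to count the remaining edges. Let $m<\gamma\Psi_K(n)/88$. By Theorem 3 and (5) with $x=\gamma n/44$, the count changes by less than $\gamma\Delta n/2$. ∎

For fixed $K$, $q$ and $\gamma$, the tolerable fraction of malicious nodes is thus of the order of the $K$-th root of the density $\Delta/n$.

### 5.3 Classifiers with Indices and Randomness

Hashing and smoothing fall outside (1). Call a node classifier *$K$-local* if its output at $v$ depends only on the radius-$K$ ball around $v$, the indices in that ball, and shared or private random bits. We consider attackers of degree at most $\tau$, as in [9]. The negative half of the next theorem adapts the high-girth argument of Kuhn, Moscibroda and Wattenhofer [10].

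**Theorem 9 (Optimality among Local Classifiers).** *Let $K\ge2$ and let $\tau\ge(2K+2)^K$ be an integer. There is $n_0\le\tau^{O(K)}$ such that the following holds for every multiple $n$ of $n_0$. Let $G$ be a perfect matching and $H$ an edgeless graph, both on $n$ nodes with equal features. The task is to label the nodes of $G$ by 1 and those of $H$ by 0.*

1. *For every $K$-local classifier, injecting at most $2Kn\tau^{-1/K}$ nodes of degree at most $\tau$ into one of the graphs causes at least $n/2$ expected errors, under uniformly random indices.*
2. *DepthCert with $K$ layers makes at most $n/4$ errors on the original nodes under any injection of at most $Kn\tau^{-1/K}/352$ such nodes.*

*Proof.* Put $\lambda=\tau^{1/K}$, $b=\lfloor\lambda\rfloor-K\ge\lambda/2$ and $s=2\tau$. Apply Theorem 5, with $p=0$, $k=K$ and $\Delta=q=1$, to a perfect matching and an edgeless graph on $bs$ nodes. The resulting graphs $G',H'$ have maximum degree at most $\tau$. All their original nodes have one common $K$-color. The ratio of injected to original nodes is $K/b\le2K/\lambda$.

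Erdős and Sachs [11] proved that for $d,g\ge3$ there is a $d$-regular graph of girth at least $g$ with $d^{O(g)}$ nodes. Take $d=2\tau$ and $g=2K+2$, and let $\Gamma$ be the bipartite double cover of that graph. Properly color the edges of $\Gamma$ with $d$ colors by König's theorem, and those of $G'$ and $H'$ greedily.

On $V(G')\times V(\Gamma)$, join $(u,a)$ to $(v,a')$ when $uv$ and $aa'$ are edges of the same color. Do likewise for $H'$. The first projection is bijective on neighborhoods, so it preserves degrees and $K$-colors. The second is injective on neighborhoods, so the girth is at least $2K+2$. The $n_0=bs|V(\Gamma)|$ nodes above the original nodes still induce a perfect matching or an edgeless graph. Take $n/n_0$ disjoint copies.

Every radius-$K$ ball is now a tree. The $K$-color of its root determines it, by recursively removing the parent's color from each multiset. So all original nodes in both graphs have isomorphic balls. Under random indices they have the same output distribution. The expected errors on the two graphs therefore sum to at least $n$.

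For the second item, use setting (b) with $j=K-1$, so that $\rho=4\lambda/K$. Let $f$ test whether a node has a neighbor. Theorem 4 bounds the errors by $22\rho m=88\lambda m/K$. ∎

Taking $n=n_0$ shows that $2Kn^{1-\Omega(1/K^2)}$ injected nodes defeat every $K$-local classifier, for infinitely many $n$. Indices and randomness cannot give linear robustness at fixed depth.

## 6 Discussions and Limitations

**Constants:** Our results are asymptotic, and we report no experiments. The factor $N_L$ can make the certificate of Theorem 4 small on small graphs, where hash-based voting may certify more.

**Range of tightness:** The bounds in Theorem 7 match when $\delta_L=\Omega(n)$ and $\delta_{L-1}$ is small. We do not determine $B_{L+j}$ for graphs that differ in only a small part.

**Features and indices:** The defense allows arbitrary features, but the attack needs many nodes to share a feature. Theorems 7 and 8 do not bound classifiers that use indices or global preprocessing such as spectral encodings. For local classifiers with indices and unrestricted attack degree, the exponent lies between $1-1/K$ and $1-\Omega(1/K^2)$.

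**Single target nodes:** Our node guarantee bounds the number of changed labels. A large individual certificate is impossible for a node whose label differs from its label in isolation, since $\Delta$ deletions isolate it.

## 7 Related Work

**Attacks and defenses for GNNs:** Attacks are usually optimized against a trained or surrogate model [1, 2]. Ours defeats all models of a given depth at once. Smoothing gives probabilistic certificates against sparse perturbations [12] and degree-limited injection [9]. Certificates have also been given collectively over nodes [13] and for graph edit distance [14]. These works analyze particular defenses and do not bound the robustness of all GNNs.

**Voting-based certified defenses:** GNNCert [15] and AGNNCert [6] are the closest earlier defenses. The threat model and the question studied here come from [6]. Gosch et al. [16] observe, in the poisoning setting, that fine edge partitions reduce a GNN to the performance of a feature-only model. Theorem 1 quantifies a related effect for node partitions.

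**Degree projections:** Mapping a graph to one of bounded degree is a standard tool in node differential privacy [17, 18], where Aden-Ali et al. [19] recently obtained tight node stability. That unrestricted preprocessing can contain high-degree nodes is therefore known. Our contribution is the exact price of doing so by message passing.

**Distributed algorithms:** Sato et al. [20] and Loukas [21] relate GNNs to distributed computing. Kuhn, Moscibroda and Wattenhofer [10] prove that $t$-round vertex cover algorithms have ratio $\Omega(D^{1/(t+1)}/t)$ at maximum degree $D$, and ratio $\Omega(n^{c/t^2}/t)$ for a constant $c>0$. Hiding structure behind geometrically growing degrees is their idea. Our construction wraps any given pair of graphs, defeats global readouts, and reaches the optimal exponent in $n$.

Our filter belongs to the family of primal–dual vertex cover algorithms. Bar-Yehuda, Censor-Hillel and Schwartzman [22] obtain a constant ratio in $O(\log D/\log\log D)$ rounds. Ben-Basat, Kawarabayashi and Schwartzman [23] replace $D$ by the solution size, as our setting (a) does. Since the number of layers appears in our exponent, round bounds up to constant factors do not suffice here. Rule (3) is designed to lose no layer and only a constant factor in the perturbation size.

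## 8 Conclusion

We determined how the largest certifiable size of an arbitrary perturbation grows with the depth of a GNN. With $j$ layers beyond those the task needs, it is $\Theta(\min\{n,\ j\,n^{j/(j+1)}\})$. A deterministic filter attains this size without changing clean predictions, and repeated degree padding shows that no choice of width, aggregation or readout does better.

## A Proof of Theorem 6

For $p=0$, add isolated nodes. For $p\ge1$, we pair colored half-edges, as in the configuration model of Bordenave and Caputo [24].

Let $P$ be the set of $p$-colors occurring in $G$ or $H$. A color $a\in P$ consists of a $(p-1)$-color $a^-$ and a multiset of $(p-1)$-colors. Let $d_a(\sigma)$ be the multiplicity of $\sigma$ in that multiset. For $z\in\mathbb Z^P$, put

$$E_z(\sigma,\sigma')=\sum_{a:\,a^-=\sigma}z_a\,d_a(\sigma').$$

Let $\Lambda$ be the lattice of all $z$ for which $E_z$ is symmetric with even diagonal. Counting edges shows that the $p$-histograms $z^G$ and $z^H$ lie in $\Lambda$.

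**Realizing large vectors:** We show that every $z\in\Lambda$ with all entries at least $10\Delta^2$ is the $p$-histogram of a clean graph.

Create $z_a$ nodes labeled $a$, with the feature recorded in $a$. Give each of them $d_a(\sigma')$ half-edges of type $(a^-,\sigma')$, for every $\sigma'$. For each unordered pair $\{\sigma,\sigma'\}$, pair the half-edges of type $(\sigma,\sigma')$ with those of type $(\sigma',\sigma)$. This is possible because $z\in\Lambda$. The resulting multigraph has degrees at most $\Delta$, and has either no edges or at least $5\Delta^2$.

Suppose $uv$ is a loop or a repeated edge of this multigraph. At most $2(\Delta+1)\Delta\le4\Delta^2$ edges meet $u$, $v$ or their neighbors, so some edge $u'v'$ meets none of them. Replace the two edges by $uv'$ and $u'v$, where $u,u'$ lie on the same side if $\sigma\ne\sigma'$. This preserves degrees and lowers the total number of loops and surplus parallel edges. Repeating gives a simple graph.

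Different pairs $\{\sigma,\sigma'\}$ use different pairs of nodes. So the union of these graphs is simple, and its degrees are at most $\Delta$.

The labels $a'$ of the neighbors of a node labeled $a$ have exactly the multiset of values $(a')^-$ prescribed by $a$. Each $a$ is the color of an actual node. Induction on $t\le p$ therefore shows that a node labeled $a$ has the $t$-color recorded in $a$. The histogram is $z$.

**Choosing the vectors:** The lattice $\Lambda$ contains the strictly positive vector $z^G+z^H$. Fix a basis of $\Lambda$ and a strictly positive $g\in\Lambda$, both depending only on $P$. Only finitely many sets $P$ are possible, so these vectors have bounded norm.

Reduce the coordinates of $-z^G$ in this basis modulo $s$. This gives $y\in\Lambda$ with $z^G+y\in s\Lambda$ and $\|y\|_1\le C_1s$, for a constant $C_1$. Let $t$ be the least integer with $st\ge C_1s+\delta_p(G,H)+10\Delta^2$, and put

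$$z=y+stg,\qquad z'=z+z^G-z^H.$$

Both vectors lie in $\Lambda$, have all entries at least $10\Delta^2$, and have $\ell_1$ norm $O(\delta_p(G,H)+s)$. Let $Z$ and $Z'$ realize them. Then $z^G+z=z^H+z'\in s\Lambda$, as required. If $\delta_p(G,H)=0$, then $z=z'$. ∎
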